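\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-2}

\begin{document}

\title{A Sharp Sum Rule for Forgetting in Poisson Attractor Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Attractor networks hold a stimulus in noisy persistent activity. Fisher information limits diffusion along a smooth attractor, but it does not say which forgetting curves are possible once the activity can be pinned or can jump. We address this question for a circular stimulus held by $N$ independent Poisson neurons with a positive baseline rate and at most $K$ firing fields each. The network runs in discrete time, under any fixed update rule that keeps returning its rates to the vicinity of the coding line. It is read out after a random delay that the decoder is not told. We prove that resolution above chance, integrated over the logarithm of the delay beyond an initial transient, is asymptotically at most $\kappa KN$, where $\kappa$ is the Kullback--Leibler divergence of peak from baseline spike counts. Networks with an ideal decoder in the loop approach this constant whenever $\ln K=o(N)$, a range that runs from bump codes to grid-like codes. For unimodal tuning and nonincreasing $f$, a root-mean-square error of order $1/[Nf(\ln t)]$ at all mean delays $t$ is attainable if and only if $f$ is integrable, and recurrent threshold networks without hidden units then attain it. In particular, a mean squared error of order $(\ln t)^2(\ln\ln t)^\gamma/N^2$ can be sustained exactly when $\gamma>2$.
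\end{abstract}

\maketitle

Many neural circuits hold a continuous variable, such as a heading or the position of a cue, in the persistent activity of a population of tuned neurons \cite{Zhang,Compte}. The spikes that sustain this activity are noisy, so the stored value degrades. Kim, Fiete, and Schwab \cite{KFS} argued that unimodal ``bump'' codes are nevertheless very precise. Balancing local errors against non-local threshold errors, they obtained a mean squared error (MSE) of order $\ln N/N^2$ for representation by $N$ neurons. They found the same scaling numerically for the diffusivity of a memory network. Their optimization is over one parameter, the width of the bump. Here we optimize over the tuning curves and the dynamics together, and we follow the error across all delays.

Let the stimulus $\phi$ be uniform on a circle of length $2\pi$, and divide time into bins of length $T$. Firing rates lie between $\epsilon\lambda_{max}$ and $\lambda_{max}$, with $0<\epsilon<1$. Put $a=\epsilon T\lambda_{max}$ and $b=T\lambda_{max}$. These two numbers are fixed, and all constants below may depend on them. The state of the network is its vector $x\in[a,b]^N$ of expected spike counts. In each bin the neurons fire independent counts $r_i\sim Poiss(x_i)$, whose joint law we call $Q_x$.

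In the first bin the state is $\mu(\phi)$. The components $\mu_i$ are the \emph{tuning curves}, and the image of $\mu$ is the \emph{coding line}. We say that there are at most $K$ \emph{fields} if every set $\{\phi:\mu_i(\phi)>z\}$ is a union of at most $K$ arcs. Unimodal codes have $K=1$. The curves may be discontinuous and may differ between neurons.

The stimulus is then removed, and the spikes in each bin set the state in the next:
\begin{equation}
x\;\longrightarrow\; r\sim Q_x\;\longrightarrow\; x'=F(r).
\end{equation}
The rule $F$ is arbitrary and may use fresh randomness, but it does not change with time. Let $\mathcal T$ be the tube of states within squared Euclidean distance $\rho$ of the coding line. We call the network a \emph{$(\rho,R)$-attractor} if, from every state in $\mathcal T$, the mean number of updates until it is next in $\mathcal T$ is at most $R$. Some such condition is needed for the tuning curves to matter, since otherwise the first update could transcribe the stimulus into an unrelated error-correcting code. The condition allows drift, pinning, non-local jumps, and violation of detailed balance.

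A decoder estimates $\phi$ from the spikes in bin $\tau$, where the delay $\tau\in\{1,2,\dots\}$ is an independent geometric variable with mean $t\geq1$. The decoder may be randomized and may depend on $t$, but it is not told $\tau$. Let $MSE(t)$ be the infimum of the error over decoders. The case $t=1$ is the sensory problem. We measure performance by the \emph{resolution}
\begin{equation}
M(t)=\frac{\pi}{\sqrt{3\,MSE(t)}},
\end{equation}
which is the number of cells in a uniform quantizer with the same error. Guessing gives $M=1$.

Several limits on memory are known. Fisher information bounds the diffusivity along a smooth attractor at weak noise \cite{BF}, and coding bounds have been derived by treating such diffusion as a channel \cite{Koyluoglu}. Diffusion can be suppressed by breaking the attractor into discrete wells \cite{Koulakov}, and the best number of wells then depends on the delay \cite{KED}. Closest to the present work, Cotteret \emph{et al.}\ \cite{Cotteret} traced this conflict between resolution and stability to the length of the coding line, which is about $2KN$ for binary neurons. They showed with a model and simulations that multiple fields relieve it. These results do not give a bound that holds for all dynamics, and they leave two questions open. Can one network be optimal at every delay? And how much memory, exactly, does a firing field buy?

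Both are answered by the area under the forgetting curve in logarithmic time,
\begin{equation}
\mathcal A(t_0)=\int_{t_0}^\infty\big[M(t)-1\big]\frac{dt}{t},
\end{equation}
together with the Kullback--Leibler (KL) divergence of $Poiss(b)$ from $Poiss(a)$,
\begin{equation}
\kappa=T\lambda_{max}\big[\ln(1/\epsilon)-1+\epsilon\big].
\end{equation}

\medskip\noindent\textbf{Theorem 1 (sum rule).} \emph{Given $\delta>0$, $\rho$, and $R$, there are $t_0$ and $N_0$ such that every $(\rho,R)$-attractor with $N\geq N_0$ neurons and at most $K$ fields satisfies}
\begin{equation}\label{sumrule}
\mathcal A(t_0)\leq(\kappa+\delta)KN.
\end{equation}
\emph{Neither $t_0$ nor $N_0$ depends on $K$ or on the network. Moreover $\mathcal A(1)\leq CKN$, with $C$ depending only on $\rho$ and $R$.}
\medskip

We show below that $\kappa$ cannot be lowered. Area bounds have a precedent in synaptic memory \cite{LG,BennaFusi} and in memory for input streams \cite{GHS,Wang}, where old items compete with new ones. Here there is a single item, and it is the delays that compete.

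The reason for Eq.~\eqref{sumrule} is geometric. In a suitable metric the coding line has length at most $2\kappa KN$. We will show that any dynamics induces on this line a landscape whose slope is essentially at most one, and that resolution $M$ at delay $t$ requires about $M$ wells of depth $\ln t$. A well of depth $h$ uses a length $2h$ of line, and even nested wells cannot share this length. We now make each step precise.

For $x,y\in[a,b]^N$, let $KL(y\|x)$ be the divergence of $Q_y$ from $Q_x$. Define a metric by
\begin{equation}
\Delta(x,y)=\sum_i|G(x_i)-G(y_i)|,\quad G(z)=\int_a^z\ln\frac{z'}{a}\,dz'.
\end{equation}
Note that $G(b)=\kappa$. We write $Q_xf$ for the mean of a function $f(r)$.

\medskip\noindent\textbf{Lemma 1.} \emph{We have $KL(y\|x)\leq\Delta(x,y)$ and $\|x-y\|^2/2b\leq KL(y\|x)\leq\|x-y\|^2/2a$. If $\alpha>1$ and $0\leq f\leq1$, then}
\begin{equation}\label{holder}
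Q_xf\geq(Q_yf)^{\alpha/(\alpha-1)}\exp\!\big[-\alpha\epsilon^{1-\alpha}KL(y\|x)\big].
\end{equation}

\emph{Proof.} The divergences add over neurons, so first take $N=1$. For $x<y$,
\begin{align*}
KL(x\|y)&=\int_x^y\frac{z-x}{z}\,dz\leq\int_x^y\frac{y-z}{z}\,dz=KL(y\|x),\\
KL(y\|x)&=\int_x^y\ln\frac zx\,dz\leq G(y)-G(x).
\end{align*}
As a function of $y$, $KL(y\|x)$ vanishes with its derivative at $x$ and has second derivative $1/y$. This gives the quadratic bounds. The function
\[
\psi_x(y)=\frac{y^\alpha x^{1-\alpha}-\alpha y+(\alpha-1)x}{\alpha-1}
\]
also vanishes with its derivative at $x$, and $\psi_x''(y)=\alpha(y/x)^{\alpha-1}/y$. Hence $\psi_x(y)\leq\alpha\epsilon^{1-\alpha}KL(y\|x)$. For any $N$, the $\alpha$th moment of $Q_y/Q_x$ under $Q_x$ is $\exp[(\alpha-1)\sum_i\psi_{x_i}(y_i)]$. H\"older's inequality and $f^{\alpha/(\alpha-1)}\leq f$ give Eq.~\eqref{holder}. $\square$
\medskip

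Each tuning curve crosses each level at most $2K$ times. Every closed polygon inscribed in the coding line in stimulus order therefore has $\Delta$-length at most $2\kappa KN$. Take such a polygon whose vertices come within $\Delta$-distance $1/2$ of every point of the line. Mark $n=\lceil2\kappa KN\rceil+2$ equally spaced points $y_k$ on it, indexed by \emph{sites} $k\in\mathbb Z_n$. Then $\Delta(y_k,y_{k'})\leq|k-k'|$, where the right side is the cyclic distance. Assign to each $x\in\mathcal T$ the site $k(x)$ nearest in Euclidean distance. By Lemma 1, $\|x-y_{k(x)}\|^2\leq2\rho+4b$.

Fix $0<\eta<1/12$. Apply Eq.~\eqref{holder} from $y_k$ to $y_{k(x)}$ with $\alpha$ close to $1$, and then from $y_{k(x)}$ to $x$ with $\alpha$ large. We obtain $c\in(0,1]$ and $p>1$, depending only on $\eta$ and $\rho$, such that
\begin{equation}\label{harnack}
Q_xf\geq c\,(Q_{y_k}f)^p\,e^{-(1+\eta)|k-k(x)|}
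\end{equation}
for all $x\in\mathcal T$, all sites $k$, and all $0\leq f\leq1$.

For any state $x$, let $\Pi(x,\cdot)$ be the law of the next state that lies in $\mathcal T$. It has the form $\sum_rQ_x(r)\Pi_r$, where $\Pi_r$ does not depend on $x$. Each $\Pi_r$ is a probability law, because every $r$ has positive probability from a state in $\mathcal T$. Thus the laws $\Pi(x,\cdot)$ have the same null sets, and Eq.~\eqref{harnack} holds with $\Pi$ in place of $Q$. We also have
\begin{equation}\label{doeblin}
Q_x\geq e^{-bN}Q_{(a,\dots,a)},
\end{equation}
so by Doeblin's theorem $\Pi$ has a stationary law $\nu$ on $\mathcal T$. The landscape is
\begin{equation}
U(k)=-\ln\int e^{-(1+\eta)|k-k(x)|}\,\nu(dx).
\end{equation}
By construction, $|U(k+1)-U(k)|\leq1+\eta$.

Order the sites by $U$, breaking ties once and for all. The \emph{depth} of a site is the length of the set of levels $z$ at which it is the lowest site of a connected component of $\{U\leq z\}$. This is the usual depth of a well in metastability theory \cite{FW}, known in topology as persistence \cite{CEHM}. Let $Z(h)$ be the set of sites of depth at least $h$. The lowest site overall has infinite depth. The other depths sum to the integral, over $z\geq\min U$, of the number of components minus one. That number is at most half the number of times $U$ crosses $z$. Hence
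\begin{align}
\int_0^\infty\big(|Z(h)|-1\big)\,dh&\leq\frac12\sum_k|U(k+1)-U(k)|\nonumber\\
&\leq(1+\eta)\,n/2.\label{depths}
\end{align}

The main step connects these wells to memory. It is a maximum principle: a function that is nearly conserved by the dynamics nearly attains its maximum at the bottom of a deep well.

\medskip\noindent\textbf{Lemma 2.} \emph{Let $u:\mathcal T\to[0,1]$ satisfy $u\leq\Pi u+\zeta$ with $\zeta>0$. Put $v(k)=\Pi u(y_k)$, and suppose that $v(k)>\eta$ at no more than $L$ sites, where $L\geq1$. Set $g=\eta/4L$ and $h=\ln[cg^p/(15L\zeta)]$. If $h>0$, then}
\[
\sup u\leq3\eta+\max_{k\in Z(h)}v(k).
\]

\emph{Proof.} Write $u^*=\sup u$. We may assume $u^*>3\eta$. The interval $(u^*-2\eta,u^*-\eta)$ contains at most $L$ values of $v$. It therefore contains a point $\theta$ with $|v(k)-\theta|\geq g$ for every $k$. Call a site \emph{high} if $v(k)>\theta$, and \emph{low} otherwise. There are at most $L$ high sites.

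Let $\Omega=\{u>\theta\}$. Since $h>0$, we have $3\zeta\leq cg^p<\eta$. Some $x$ thus has $u(x)>\theta+\zeta$, so that $\Pi u(x)>\theta$ and $\Pi(x,\Omega)>0$. It follows that $\nu(\Omega)>0$.

Put $J_+=\Pi(u-\theta)_+$ and $J_-=\Pi(\theta-u)_+$, so that $J_+-J_-=\Pi u-\theta$. Their minimum is $J=J_+-(\Pi u-\theta)_+$. By stationarity,
\begin{equation}\label{flux}
\int J\,d\nu=\int\big[(u-\theta)_+-(\Pi u-\theta)_+\big]d\nu\leq\zeta\,\nu(\Omega).
\end{equation}
At a high site $J_+(y_k)\geq g$, and at a low site $J_-(y_k)\geq g$.

Suppose that $x\in\Omega$ and $k(x)$ is low. Equation~\eqref{harnack} gives $J_-(x)\geq cg^p\geq3\zeta$. Also $J_+(x)\geq J_-(x)-\zeta$, so $J(x)\geq2\zeta$. By Eq.~\eqref{flux}, such states carry at most half of $\nu(\Omega)$. The rest is assigned to high sites, so some high site $k^*$ satisfies
\[
e^{-U(k^*)}\geq\nu(\Omega)/2L.
\]

If every site is high, the site that minimizes $U$ proves the lemma. Otherwise let $I$ be the maximal arc of high sites containing $k^*$, and let $k$ be either end of $I$. This site is high and has a low neighbor. Applying Eq.~\eqref{harnack} to $J_+$ at $k$ and to $J_-$ at the neighbor gives
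\[
J(x)\geq cg^pe^{-2}\,e^{-(1+\eta)|k-k(x)|}\qquad(x\in\mathcal T).
\]
By Eq.~\eqref{flux}, $e^{-U(k)}\leq e^2\zeta\nu(\Omega)/(cg^p)$. Since $2e^2<15$, both ends of $I$ have $U\geq U(k^*)+h$. The site that minimizes $U$ on $I$ therefore has depth at least $h$. It is high, so $v>u^*-2\eta$ there. $\square$
\medskip

\emph{Proof of Theorem 1.} Fix $t$, a number $M\geq1$, and a decoder $\hat\phi$ with MSE at most $\pi^2/3M^2$. Give the decoder the score
\[
S_\phi=\big(1-M^2|\hat\phi-\phi|^2/\pi^2\big)_+,
\]
and let $u_\phi(x)$ be the mean of $S_\phi$ when the network starts at $x$. Denote averages over $\phi$ by brackets. The MSE bound gives $\langle u_\phi(\mu(\phi))\rangle\geq2/3$. On the other hand, $\langle S_\phi\rangle=2/(3M)$ for every fixed $\hat\phi$. So $v_\phi(k)=\Pi u_\phi(y_k)$ has average $2/(3M)$ at every site.

Starting in $\mathcal T$, the readout precedes the next visit to $\mathcal T$ with probability at most $R/t$. The delay is memoryless, so $u_\phi\leq\Pi u_\phi+R/t$.

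Put $\omega=\eta/(2p+2)$, and suppose that $M\geq nt^{-\omega}$. The number of sites with $v_\phi(k)>\eta$ has average at most $n/(\eta M)$. It thus exceeds $L=t^\omega/\eta^2$ for at most a fraction $\eta$ of stimuli. For the other stimuli, Lemma 2 applies with $\zeta=R/t$ and
\[
h=(1-\eta/2)\ln t-O(1)\geq(1-\eta)\ln t,
\]
provided that $t\geq t_0(\eta,\rho,R)$. Bounding the maximum in Lemma 2 by a sum and averaging, we get
\[
\frac23\leq4\eta+\frac{2}{3M}\,\big|Z((1-\eta)\ln t)\big|.
\]
Hence, for all $t\geq t_0$,
\begin{equation}\label{wells}
M(t)\leq\frac{|Z((1-\eta)\ln t)|}{1-6\eta}+nt^{-\omega}.
\end{equation}

For very long delays we use Eq.~\eqref{doeblin}. In each bin, with probability $e^{-bN}$, the spikes can be regarded as drawn independently of the past. Thus $MSE(t)\geq(1-e^{bN}/t)\pi^2/3$. For $t\geq2e^{bN}$ this gives $M(t)-1\leq e^{bN}/t$, which contributes at most $1/2$ to the area. We integrate Eq.~\eqref{wells} up to $2e^{bN}$ and use Eq.~\eqref{depths}:
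\[
\mathcal A(t_0)\leq\frac{(1+\eta)\,n}{2(1-\eta)(1-6\eta)}+\frac{6\eta(bN+1)}{1-6\eta}+\frac{n}{\omega t_0^{\omega}}+\frac12.
\]
Since $n\leq2\kappa KN+3$, choosing $\eta$ small, then $t_0$ large, and then $N_0$ large proves Eq.~\eqref{sumrule}.

It remains to bound the area below $t_0$. Let $f_\phi(r)$ be the mean score given the spikes $r$ of the first bin. Equation~\eqref{holder} with $\alpha=2$ gives $\sum_kQ_{y_k}f_\phi\geq c'u_\phi(\mu(\phi))^2$ for a constant $c'>0$. Averaging gives $2n/(3M)\geq4c'/9$. So $M(t)=O(KN)$ at every delay, and $\mathcal A(1)\leq CKN$. $\square$
\medskip

It is not obvious that $\kappa$ is the right constant. When two patterns must both be protected against each other, the best error exponent is the Chernoff information \cite{Chernoff}, which is strictly smaller than the KL divergence. The larger exponent becomes available when the lifetimes of the stored states are spread over many scales.

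\medskip\noindent\textbf{Theorem 2 (sharpness).} \emph{For every small $\delta>0$ there is $c>0$ with the following property. Let $\ln K\leq cN$. Put $M_d=2K\cdot3^d$ for $0\leq d\leq D$, and $M_{-1}=0$. Suppose that $h_0\geq\dots\geq h_D\geq1/c$, that $M_dh_d\leq cKN$ for each $d$, and that}
\begin{equation}\label{budget}
\sum_{d=0}^D(M_d-M_{d-1})\,h_d\leq(\kappa-\delta)KN.
\end{equation}
\emph{Then there is a $(0,1)$-attractor with $N$ neurons and at most $K$ fields such that $M(t)\geq(1-\delta)M_d$ whenever $t\leq e^{h_d}$.}

\emph{Consequently, if $\ln K=o(N)$ and $t_0$ is fixed, there are $(0,1)$-attractors with $\mathcal A(t_0)\geq(\kappa-o(1))KN$ as $N\to\infty$.}
\medskip

The left side of Eq.~\eqref{budget} is the area under the prescribed staircase. The budget can thus be divided freely among the steps, as long as no step takes more than a small share.

In the construction, a small fraction of the neurons locates the state approximately. The others are \emph{guards}. Each stored state owns a set of guards that sit at baseline in that state. Noise can dislodge the state essentially only by making one side of its guards appear to fire at the peak rate, which costs $\kappa$ per neuron. A tentative decision followed by a lopsided confirmation also produces the KL exponent in communication with feedback \cite{Burnashev,YI}. The proof is in the Supplemental Material.

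This network has an ideal decoder inside its update rule. At the price of a constant factor, ordinary recurrent connections suffice.

\medskip\noindent\textbf{Theorem 3 (threshold networks).} \emph{There is $c>0$ with the following property. If $h_1\geq\dots\geq h_D\geq1$ and $\sum_d2^dh_d\leq cN$, then there is a $(0,2)$-attractor of $N$ unimodally tuned neurons, with update rule}
\begin{equation}\label{lnp}
x_i'=a+(b-a)\,\mathbf 1\Big[\sum_jW_{ij}r_j>\theta_i\Big],
\end{equation}
\emph{such that $M(t)\geq2^{d-1}$ whenever $t\leq e^{h_d}$.}
\medskip

The network consists of bistable groups, as in Ref.~\cite{Koulakov}. We arrange them in a binary search tree, with larger groups nearer the root. Together with Theorem 1, this gives an integral test for the forgetting curves of bump codes.

\medskip\noindent\textbf{Corollary.} \emph{Let $f:[0,\infty)\to(0,\infty)$ be nonincreasing. The following are equivalent.}

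\emph{(i) For some fixed $c_0>0$, $\rho$, and $R$, and all large $N$, there is a unimodally tuned $(\rho,R)$-attractor with $M(t)\geq c_0Nf(\ln t)$ for all $t\geq1$.}

\emph{(ii) $\int_0^\infty f(h)\,dh<\infty$.}

\emph{When they hold, the networks can be taken of the form \eqref{lnp}.}
\medskip

For example, the law
\begin{equation}
MSE(t)=O\!\left(\frac{(\ln t)^2(\ln\ln t)^\gamma}{N^2}\right)\quad\text{for all }t\geq16
\end{equation}
is attainable if and only if $\gamma>2$. Superlinear precision can therefore persist far longer than under the diffusive law $t\ln N/N^2$ of Ref.~\cite{KFS}. There is no conflict with that work, which concerns homogeneous rings. Our networks are heterogeneous and use step-like tuning curves, whose advantage at short decoding times is known \cite{Bethge}.

The corollary also answers our first question. Taking all $h_d$ equal in Theorem 3 gives resolution of order $N/\ln t$ at any one chosen delay $t\geq3$. Since $1/h$ is not integrable, no family of $(\rho,R)$-attractors with unimodal tuning comes within a constant factor of this at all delays.

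These results have definite limits. They concern a one-dimensional stimulus, conditionally independent spikes, and synapses that remember one time bin. They do not directly cover continuous-time synaptic dynamics, an update rule driven by an external clock, or a decoder that is told the realized delay. The baseline must be positive, and $\kappa$ diverges as $\epsilon\to0$. We do not know whether networks of the form \eqref{lnp} can approach the exact constant.

Within this setting, the conflict between resolution and stability is governed by a single budget. Each firing field contributes $\kappa$ to the area under the forgetting curve, and resolution at one delay is paid for at the others. Fisher information describes the local geometry of the coding line. The total amount that a network can remember is limited by its length.

\onecolumngrid
\bigskip
\begin{center}\textbf{Supplemental Material}\end{center}

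\noindent\textbf{Proof of Theorem 2.}

\emph{Constants.} For $0<s<1$, put $\chi_s(x,y)=sx+(1-s)y-x^sy^{1-s}\geq0$. Then
\begin{equation}\label{affinity}
\sum_rQ_x(r)^sQ_y(r)^{1-s}=\exp\Big[-\sum_i\chi_s(x_i,y_i)\Big].
\end{equation}
As $s\to0$, $\kappa_s=\chi_s(a,b)/s$ tends to $\kappa$. Fix $s$ with $\kappa_s\geq\kappa-\delta/2$, and fix $\eta>0$ with $(\kappa-\delta)/\kappa_s\leq1-3\eta$. We will take a constant $A$ large, and then $c$ small. The hypotheses imply $3^dh_d\leq cN/2$ and $3^D\leq c^2N/2$. In particular $N\geq2/c^2$ is large. Put
\[
g_d=A+3(D-d),\qquad w_d=h_d+2g_d,\qquad p_d=e^{-h_d-g_d}.
\]
Then $w_d$ decreases with $d$, $\sum_d3^dg_d=O(Ac^2N)$, and $3^dw_d\leq cN$ for small $c$.

\emph{States.} Divide the circle into $2K$ equal arcs, indexed by $m$, and let $\xi\in[0,1)$ be the position within an arc. For each $d\leq D$, divide $[0,1)$ into $3^d$ equal \emph{$d$-intervals}. The $D$-intervals are called \emph{cells}. They are indexed in order by $j$ and have midpoints $\xi_j$. The \emph{level} of cell $j$ is the least $d$ for which $\xi_j$ is the midpoint of a $d$-interval. There are $(M_d-M_{d-1})/2K$ cells of level $d$. If $j$ has level $d$, write $w(j)=w_d$. If also $d\geq1$, its \emph{parent} is the central cell of the $(d-1)$-interval containing it, which lies at distance $3^{-d}$. The network has one state for each pair $(m,j)$, and $\mu(\phi)$ is the state of the arc and cell containing $\phi$.

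\emph{Neurons.} Every neuron is either at peak or at baseline. Let $N_1=\lfloor\eta N\rfloor$. There are three groups.

(1) $N_1$ \emph{index} neurons encode $m$ by binary words at mutual Hamming distance at least $N_1/4$. A Hamming ball of that radius contains at most a fraction $e^{-N_1/8}$ of all words. Greedy selection therefore provides $2K$ such words when $c$ is small.

(2) $N_1$ \emph{locators} encode $j$. For even $m$, locator $i$ is at peak if and only if $\xi_j\geq i/N_1$. For odd $m$ the rule is reversed.

(3) Each cell $j$ has $2k_j$ \emph{guards}, where $k_j=\lceil w(j)/\kappa_s\rceil$. For even $m$, half of them are at peak exactly on the cells to the right of $j$, and the other half exactly on the cells to its left. For odd $m$ the two halves exchange roles.

Each locator and guard has at most one field per pair of arcs. Each index neuron is binary and constant on each of the $2K$ arcs. So there are at most $K$ fields. By Eq.~\eqref{budget}, the number of guards is at most $(\kappa-\delta)N/\kappa_s+O(Ac^2N)\leq(1-2\eta)N$. Unused neurons stay at baseline.

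\emph{Update.} First decode $m$ from the index neurons by maximum likelihood. Next decode the cell by maximizing $e^{w(j)}Q_{(m,j)}(r)$ over $j$. Finally, if the decoded cell has level $d\geq1$, \emph{promote} it to its parent with probability $p_d$. The new state lies on the coding line, so this is a $(0,1)$-attractor.

\emph{Decoding errors.} Assume for now that $m$ is always decoded correctly. Let $i\neq j$ be cells with $w(j)\geq w(i)$. Exactly $k_j$ guards of $j$ are at baseline in $j$ and at peak in $i$. At least $N_1|\xi_i-\xi_j|-1$ locators also differ between the two states. Dropping $m$ from the notation, Eq.~\eqref{affinity} gives
\[
\sum_rQ_j^sQ_i^{1-s}\leq e^{-sw(j)-\Gamma},\qquad\Gamma=c_1N|\xi_i-\xi_j|,
\]
where $c_1>0$ depends only on $s$ and $\eta$. By Markov's inequality,
\begin{align*}
\Pr(\text{decode }j\mid i)&\leq e^{s[w(j)-w(i)]}e^{-sw(j)-\Gamma}\leq e^{-\Gamma},\\
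\Pr(\text{decode }i\mid j)&\leq e^{(1-s)[w(i)-w(j)]}e^{-sw(j)-\Gamma}\leq e^{w(i)-w(j)-\Gamma}.
\end{align*}
If $i$ has level $d$, both $\xi_i$ and $\xi_j$ are midpoints of $d$-intervals. Hence $w(i)\leq cN3^{-d}\leq cN|\xi_i-\xi_j|$. Also $|i-j|=3^D|\xi_i-\xi_j|\leq cN|\xi_i-\xi_j|$. Taking $c\leq c_1/2$ gives $\Gamma\geq w(i)+|i-j|$. So for every ordered pair of distinct cells,
\begin{equation}\label{decode}
\Pr(\text{decode }i\mid j)\leq e^{-w(j)-|i-j|}.
\end{equation}
From cell $j$, a decoding error therefore has probability at most $2e^{-w(j)}$, and the mean squared jump in $\xi$ is at most $4\cdot9^{-D}e^{-w(j)}$.

\emph{Error at readout.} Fix $d$ and $t\leq e^{h_d}$. The decoder applies one update to the spikes of bin $\tau$ and reports the midpoint of the $d$-interval containing the result. There are $\tau$ updates in all.

Start from any cell, just before either a decoding or a promotion step. Call the evolution up to the first decoding error, or up to the readout, a \emph{run}. Within a run the level never increases. The mean number of decodings made from level $l$ is at most $e^{h_l+g_l}$. For $l\geq1$ this is because of promotion, and for $l=0$ it holds because $t\leq e^{h_0}$. Let $E$ be the jump in $\xi$ at the error that ends the run, with $E=0$ if there is none. Writing $\|\cdot\|$ for the root mean square, we have
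\[
\Pr(E\neq0)\leq2\sum_le^{-g_l}\leq3e^{-A},\qquad\|E\|\leq3\cdot3^{-d}e^{-A/2}.
\]
Call a promotion \emph{coarse} if it leaves a level $l\leq d$. For each such $l$, it occurs during the run with probability at most $tp_l\leq e^{-g_l}$, and it moves $\xi$ by $3^{-l}$. The total coarse displacement $Y$ thus satisfies
\[
\|Y\|\leq\sum_{l\leq d}3^{-l}e^{-g_l/2}\leq4\cdot3^{-d}e^{-A/2}.
\]
All other promotions in the run keep the state in its initial $d$-interval.

Let $\Lambda\leq1$ be the largest root-mean-square displacement between any such start and the readout. The delay is memoryless, so an error begins a new run, and
\[
\Lambda\leq3^{-d}+\|Y\|+\|E\|+\sqrt{3e^{-A}}\,\Lambda.
\]
For large $A$ this gives $\Lambda\leq2\cdot3^{-d}$.

The report equals the midpoint of the $d$-interval of the stimulus unless the first run has an error or a coarse promotion. That event has probability at most $5e^{-A}$. The root-mean-square difference between the report and this midpoint is therefore at most
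\[
2\cdot3^{-d}\sqrt{5e^{-A}}+\|Y\|+\|E\|+\sqrt{3e^{-A}}\,\Lambda=O(3^{-d}e^{-A/2}).
\]
The midpoint itself has root-mean-square error $3^{-d}/\sqrt{12}$. Multiplying by the arc length $\pi/K$, we find an MSE of at most $[1+O(e^{-A/2})]\,\pi^2/3M_d^2$.

We now restore errors in $m$. By Eq.~\eqref{affinity} with $s=1/2$, their probability per update is at most $2K\exp[-\chi_{1/2}(a,b)N_1/4]$. For small $c$ this is at most $e^{-c_2N}$, with $c_2>0$ independent of $c$. They add at most $\pi^2te^{-c_2N}$ to the MSE. Since $t\leq e^{cN}$ and $M_d\leq e^{2cN}$, this is at most $\pi^2e^{(5c-c_2)N}/M_d^2$. Taking $A$ large and $c$ small gives $M(t)\geq(1-\delta)M_d$.

\emph{The area.} Choose a fixed $D$ so large that $c'=(\kappa-\delta)/(1+2D/3)$ is at most $\min(c,\delta)$. Put $h_d=c'N3^{-d}/2$. If $\ln K=o(N)$, all hypotheses hold for large $N$, with equality in Eq.~\eqref{budget}. Then
\[
\mathcal A(t_0)\geq(1-\delta)(\kappa-\delta)KN-h_0-M_D\ln t_0.
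\]
Here $h_0\leq\delta N$ and $M_D\ln t_0=o(KN)$. Since $\delta$ is arbitrary, the last claim follows. $\square$

\bigskip\noindent\textbf{Proof of Theorem 3.}

\emph{Network.} Put $\xi=\phi/2\pi\in[0,1)$. The nodes of depth $d$, for $1\leq d\leq D$, are the odd multiples of $2^{-d}$ in $(0,1)$. They form a binary search tree with root $1/2$. Each node $v$ of depth $d$ is a group of $\lceil L_d\rceil$ neurons, where
\[
L_d=A\sum_{l=d}^D(3/2)^{l-d}h_l
\]
and $A$ is a large constant. Then $L_{d-m}\geq(3/2)^mL_d$. The number of neurons used is at most $\sum_d2^dL_d\leq4A\sum_d2^dh_d\leq N$, if $c=1/4A$. Unused neurons stay at baseline.

A group is at peak if its bit $z_v$ is $1$, and at baseline otherwise. On the coding line $z_v=\mathbf 1[\xi\geq v]$, so each tuning curve is at peak on a single arc. Let $\bar r_v$ be the average count in the group, minus $a$, divided by $b-a$. Its mean is $z_v$. Let $v_m$ be the ancestor $m$ levels above $v$. The new bit is $\mathbf 1[I_v>0]$, where
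\[
I_v=\bar r_v-\frac12+\sum_{m=1}^{d-1}(6/5)^m\big(\bar r_{v_m}-\mathbf 1[v>v_m]\big).
\]
This rule has the form \eqref{lnp}.

\emph{One update.} Suppose that the bits of all ancestors of $v$ agree with a stimulus $\xi$. Each term $z_{v_m}-\mathbf 1[v>v_m]$ is then zero or has the sign of $\xi-v$. If $v$ lies on the search path of $\xi$, all these terms vanish, and $I_v$ has mean $z_v-1/2$. In this case put $m(v)=0$, and assume that $z_v$ also agrees with $\xi$. Otherwise let $v_{m(v)}$ be the deepest ancestor on the path. Its term is nonzero. In both cases the mean of $I_v$ has the correct sign for $\xi$, and magnitude at least $(6/5)^{m(v)}/2$.

Use the Poisson generating function and the bound $e^y-1-y\leq y^2$ for $|y|\leq1$. For $|\lambda|\leq(b-a)L_d$ we get
\[
\ln\mathbb E\,e^{\lambda(I_v-\mathbb EI_v)}\leq\frac{b\lambda^2}{(b-a)^2L_d}\sum_{m\geq0}\Big(\frac{36}{25}\cdot\frac23\Big)^m=\frac{25\,b\lambda^2}{(b-a)^2L_d}.
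\]
Taking $|\lambda|$ to be a small constant times $L_d$ gives a constant $c_3>0$, independent of $A$, with
\begin{equation}\label{node}
\Pr(\text{the new bit of }v\text{ disagrees with }\xi)\leq\exp\big[-c_3L_d(6/5)^{m(v)}\big].
\end{equation}

\emph{Return to the coding line.} Let $d$ be the largest depth down to which all bits agree with some stimulus $\xi$, and put $V=D-d$. The state is on the coding line exactly when $V=0$. If $d<D$, choose $\xi$ to agree also with the node of depth $d+1$ on its search path. Then Eq.~\eqref{node} applies to every node of depth $l\leq\min(d+1,D)$. At each depth at most $2^m$ nodes have $m(v)=m$. For large $A$, some new bit of depth $l$ therefore disagrees with $\xi$ with probability at most $2e^{-c_3L_l}$. If $l$ is the least such depth, the next value satisfies $V'\leq D+1-l$. Since $L_l\geq A(3/2)^{D-l}$,
\[
\mathbb EV'\leq\max(V-1,0)+\sum_{l}2(D+1-l)e^{-c_3L_l}\leq\max(V-1,0)+\tfrac12
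\]
for large $A$. Off the line, $V$ thus has drift at most $-1/2$, and it reaches $0$ in mean time at most $2V$. Starting on the line, $\mathbb EV'\leq1/2$, so the mean return time is at most $2$.

\emph{Error at readout.} Let $t\leq e^{h_d}$. The decoder applies one update, follows the bits down the tree to depth $d$, and reports the midpoint of the resulting interval. Consider the search path of the true stimulus. Let $l$ be the least depth at which a bit on this path is ever wrong during the $\tau$ updates. When that bit first fails, it and its ancestors were correct in the preceding bin. By Eq.~\eqref{node}, a given value $l\leq d$ has probability at most $te^{-c_3L_l}$. Since $L_l\geq A(3/2)^{d-l}h_d$, this is at most $e^{-10(d-l+1)}$ for large $A$. The error in $\xi$ is then at most $2^{1-l}$. The mean squared error in $\xi$ is therefore at most
\[
\frac{4^{-d}}{12}+\sum_{l\leq d}4^{1-l}e^{-10(d-l+1)}\leq\frac{4^{-d}}{3},
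\]
which gives $M(t)\geq2^{d-1}$. $\square$

\bigskip\noindent\textbf{Proof of the Corollary.}

If (i) holds, Theorem 1 gives $\int_0^H[c_0Nf(h)-1]\,dh\leq CN$ for every $H$. Dividing by $N$, and letting first $N$ and then $H$ tend to infinity, gives (ii).

Suppose that (ii) holds. For $c_0>0$ and large $N$, let $D$ be the least integer with $2^{D-1}\geq c_0Nf(0)$. For $1\leq d\leq D$ put
\[
h_d=1+\sup\{h\geq0:c_0Nf(h)>2^{d-2}\}.
\]
Summing geometric series gives $\sum_d2^dh_d\leq8c_0N\big[f(0)+\int_0^\infty f\big]$, so Theorem 3 applies when $c_0$ is small. If $c_0Nf(\ln t)\leq1$, the required bound follows from $M(t)\geq1$. Otherwise choose $d$ with $2^{d-2}<c_0Nf(\ln t)\leq2^{d-1}$. Then $\ln t\leq h_d$, and $M(t)\geq2^{d-1}\geq c_0Nf(\ln t)$. $\square$

\end{document}
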